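# Independent Component Analysis of Discrete and Fractal Sources: Sample Size and the Correlation Integral

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations are needed to extract one source to a given accuracy in independent component analysis (ICA). The mixture is square, noiseless and of fixed dimension. The sources are nondegenerate and have finite variances, and at most one is Gaussian. No density is assumed. We give an explicit sample size in terms of the correlation integral of the source, and an estimator (PAIRICA) that attains it within a logarithmic factor without knowing the source laws. Up to the choice of constants, this sample size is necessary in the worst case over laws with a comparable correlation integral. In particular, a source of correlation dimension $d\in(0,1)$ is separated at the rate $n^{-2/d+o(1)}$, and this exponent is optimal over its bi-Lipschitz images. Exact separation of a source with $q$ unknown values takes, in the worst case and up to a logarithm, $\sqrt q$ observations if the other sources satisfy Cramér's condition uniformly, and $q^2$ observations without that condition.

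**Keywords:** Correlation Integral, Singular Distribution, Characteristic Function, Cramér's Condition, Minimax Sample Size, Exact Separation

## 1. Introduction

In independent component analysis (ICA) one observes $n$ independent copies of

$$X=AS, \tag{1}$$

where $A$ is an unknown nonsingular $m\times m$ matrix and $S=(S_1,\cdots,S_m)^T$ has independent components with unknown laws. The aim is to estimate the rows of $W=A^{-1}$. They are identifiable up to order and scale when the sources are nondegenerate and at most one is Gaussian (Kagan, Linnik & Rao 1973, Comon 1994).

Chen & Bickel (n.d., 2005, 2006) established two kinds of results for this model. An estimator based on the empirical characteristic function (CHFICA; see also Eriksson & Koivunen 2003) is $\sqrt n$-consistent whenever the variances are finite. If the sources also have regular densities, it can be improved to an efficient estimator. Starck (2025) obtains efficiency by reweighting the characteristic function. The first result covers discrete and singular sources, but the efficiency theory does not. For such sources it leaves open both the attainable accuracy and the quantity that should replace the Fisher information.

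Earlier work on rates faster than $n^{-1/2}$ falls into two groups. The first exploits a special structure, such as a finite alphabet (Gamboa & Gassiat 1997, Behr, Holmes & Munk 2018) or sparsity (Spielman, Wang & Wright 2012), and exact recovery is known in several such models. The second concerns location and regression with an unknown irregular shape. Castillo & Cator (2011) treat nondifferentiable signals in white noise, and Gupta, Lee & Price (2023) give bounds through a smoothed Fisher information. Compton & Valiant (2025) and Compton & Schramm (2026) nearly attain the known-density rate for mixtures of symmetric log-concave densities; see also Wang & Gao (2026). We know of no optimal rate in ICA for unknown singular continuous sources, or for alphabets much larger than the sample.

Here we give a sample size formula that applies to every source law with finite variance. It depends only on the *correlation integral* $C(r)=P(|S_1-S_1'|\le r)$ of Grassberger & Procaccia (1983), where $S_1'$ is an independent copy of $S_1$. One estimator attains the formula within a logarithmic factor. For every $C$, some law with a comparable correlation integral requires that many observations. The formula has two versions, according to whether the *other* sources satisfy Cramér's condition $\limsup_{|t|\to\infty}|Ee^{itS_k}|<1$. Table 1 lists three consequences.

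| First source ($0<d<1$) | Accuracy | No Cramér condition | Cramér condition |
|---|---|---|---|
| Correlation dimension $d$ | $\varepsilon$ | $\varepsilon^{-d/2+o(1)}$ | $\varepsilon^{-d/2+o(1)}$ |
| Support covered by $O(r^{-d})$ intervals of length $r$, for all $r\le1$ | $\varepsilon$ | $\varepsilon^{-2d}$ | $\varepsilon^{-2d/(4-3d)}$ |
| At most $q$ values | exact | $q^2$ | $\sqrt q$ |

Table 1: Worst-case sample sizes, up to constants and a logarithm. The classes are specified in Section 4.

Several ingredients are borrowed. Counting close pairs underlies the quadratic Rényi entropy contrast (Hild, Erdogmus & Principe 2001) and coincidence tests (Paninski 2008). Our second statistic is a localized version of the Wilcoxon statistic used by Hodges & Lehmann (1963). Checking it at all scales resembles the interval tests of Compton & Valiant (2025). Medians of block means are combined with a Vapnik–Chervonenkis bound as in Depersin (2020).

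Section 2 defines the formula and the estimator and proves the upper bound. Section 3 proves two lower bounds, and Section 4 derives Table 1. Appendices A, B and C contain the technical lemmas.

Throughout, $m\ge2$ is fixed, $W_k$ is the $k$th row of $W$, $\|x\|$ is the Euclidean norm and $|W|$ is the Frobenius norm. A prime on a random variable denotes an independent copy, and $\varphi_k$ is the characteristic function of $S_k$. We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$. These constants depend only on $m$ and on the constants defining the class under discussion. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 2. An estimator based on close pairs

Let $C$ be the correlation integral of a real random variable $S$. Cut the line into cells of length $r$, with probabilities $p_i$. Then $\sum p_i^2\le C(r)\le3\sum p_i^2$. By the Cauchy–Schwarz inequality, for $\lambda\ge1$ and real $t$,

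$$C(\lambda r)\le6\lambda C(r),\qquad P(|S-S'+t|\le r)\le4C(r),\qquad P(|S-t|\le r)\le3C(r)^{1/2}. \tag{2}$$

A bound on $ES^2$ gives $C(1)\gtrsim1$, and hence $C(r)\gtrsim r$ for $r\le1$.

**Definition 1** *The class $\mathcal P(L)$ consists of the models (1) such that*

*(i) $W$ has rows of unit length and $|W^{-1}|\le L$;*

*(ii) $ES_k^2\le L$ and $P(|S_k-S_k'|\ge1/L)\ge1/L$ for all $k$;*

*(iii) all sources but at most one are at Lévy distance at least $1/L$ from every Gaussian law.*

*Given a correlation integral $C$, let $\mathcal P_0(C,L)$ be the subclass in which the correlation integral of $S_1$ lies between $C/L$ and $LC$. Let $\mathcal P_1(C,L)$ be the subclass of $\mathcal P_0(C,L)$ in which*

$$|\varphi_k(t)|^2\le1-1/L\quad\text{for }|t|\ge1,\ k=2,\cdots,m. \tag{3}$$

After rescaling the sources, every identifiable model with finite variances belongs to some $\mathcal P(L)$. Condition (3) is a uniform form of Cramér's condition. It holds for some $L$ if each of $S_2,\cdots,S_m$ has an absolutely continuous component. We measure the error in the first row by

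$$\mathrm{err}(\hat W)=\min_{k,\pm}\|\hat W_k\pm W_1\|.$$

The estimator treats all rows alike, so the results apply to each source in turn.

**Definition 2** *Fix $K\ge6$ and put $J(r)=C(r)/r$. For $0<e\le1$ let*

$$a=\sup\{0<r\le e:J(r)\ge KJ(e)\},\qquad b=\inf\{r\ge e:J(r)\le J(e)/K\},$$

*with $\sup\emptyset=0$. Define*

$$n_0(e)=\frac{(b/e)^2}{\sqrt{C(b)}},\qquad n_1(e)=\min\Big\{n_0(e),\frac1{\sqrt{C(a)}}\Big\}.$$

*For $0\le\varepsilon<1$ and $i=0,1$, put $N_i(\varepsilon)=\sup_{\varepsilon<e\le1}n_i(e)$.*

Thus $(a,b)$ is the range of scales around $e$ on which $C$ is nearly linear, as it is for a smooth density. On this range $J(e)/K\le J\le KJ(e)$. An error of size $e$ can be detected at the upper end of the range with about $n_0(e)$ observations. Under (3) it can also be detected at the lower end, once the sample contains pairs at distance $a$.

Since $C$ is nondecreasing and right continuous,

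$$J(b)=J(e)/K,\qquad\text{and}\qquad J(a)=KJ(e)\ \text{ if }a>0. \tag{4}$$

If $a=0$, then $C(0)=0$ and $n_1(e)=n_0(e)$. From (4) we also obtain

$$n_0(e)=K^2C(b)^{3/2}/C(e)^2\le K^2/C(e)^2\lesssim e^{-2}. \tag{5}$$

The construction starts from CHFICA. For a matrix $V$ with unit rows, let

$$\Phi(V,P)(t)=E_Pe^{it^TVX}-\prod_{k=1}^mE_Pe^{it_kV_kX}.$$

Let $\tilde W$ minimize the $L^2(G)$ norm of $\Phi(V,P_n)$ over such matrices, where $G$ is the standard Gaussian law and $P_n$ is the empirical law. We need the following uniform form of the theorem of Chen & Bickel.

**Lemma 3 (Initial estimate)** *Up to the order and signs of its rows, $\tilde W=W+O_p(n^{-1/2})$ uniformly over $\mathcal P(L)$.*

**Proof** See Appendix A. ■

Put $u(x)=(1-|x|)_+$ and $v(x)=\mathrm{sign}(x)u(x)$. The estimator is given in Figure 1. The constant $c_m$ depends only on $m$ and is fixed in Appendix B. Neither $C$, $L$ nor $\varepsilon$ is used.

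> **Algorithm PAIRICA**
>
> Input: observations $X^{(1)},\cdots,X^{(n)}$.
>
> 1. Compute $\tilde W$ from the first half of the data. Divide the second half into $B=\lceil c_m\log n\rceil$ blocks of size $\ell=\lfloor n/(2B)\rfloor$. Put $\sigma(x)=\ell^{-1/2}(x+\ell^{-2})^{3/4}$. Carry out steps 2–5 for each row of $\tilde W$.
> 2. Let $Y$ be the corresponding coordinate of $\tilde WX$ and $Z$ the vector of the other coordinates. Put $R(\theta)=Y-\theta^TZ$ for $\|\theta\|\le1$.
> 3. For $r>0$, average over the pairs $i\ne j$ in each block the quantities
> $$u\Big(\frac{R^{(i)}(\theta)-R^{(j)}(\theta)}r\Big),\qquad v\Big(\frac{R^{(i)}(\theta)-R^{(j)}(\theta)}r\Big)(Z^{(i)}-Z^{(j)}).$$
> Let $\hat\Lambda(\theta,r)$ and $\hat\Psi(\theta,r)$ be the coordinatewise medians of these averages over the blocks. Put $\hat\Lambda^*(r)=\max_\theta\hat\Lambda(\theta,r)$.
> 4. Choose $\hat\theta$ that minimizes, to within 1,
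> $$\Gamma(\theta)=\sqrt n\,\|\theta\|+\sup_{r>0}\frac{\|\hat\Psi(\theta,r)\|+\hat\Lambda^*(r)-\hat\Lambda(\theta,r)}{\sigma(\hat\Lambda^*(r))}.$$
> 5. Replace the row by the coefficient vector of the linear form $X\mapsto R(\hat\theta)$, scaled to unit length. Keep the old row if this vector is zero or if $\ell<2$.
>
> Output: the matrix $\hat W$ of the new rows.

Figure 1: The PAIRICA estimator of $W$.

For the analysis, fix $\delta>0$ and a model in $\mathcal P_0(C,L)$. In the rest of this section, constants in $O(\cdot)$ may depend on $m$, $L$ and $\delta$, while those in $\lesssim$ depend only on $m$ and $L$. We take $n$ large in terms of $m$, $L$ and $\delta$.

By Lemma 3, with probability at least $1-\delta/2$ we have $|\tilde WW^{-1}-I|=O(n^{-1/2})$ after relabeling. Condition on a first half for which this holds. For the first row we can then write

$$Z=Z^\circ+\eta S_1,\qquad R(\theta)=c(\theta)S_1+(\theta_0-\theta)^TZ^\circ. \tag{6}$$

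Here $Z^\circ$ is the image of $(S_2,\cdots,S_m)^T$ under a matrix close to the identity. The quantities $\|\eta\|$, $\|\theta_0\|$ and $\sup_\theta|c(\theta)-1|$ are $O(n^{-1/2})$.

Let $\Lambda(\theta,r)$ and $\Psi(\theta,r)$ be the expectations of the two quantities in step 3. Put

$$D=S_1-S_1',\qquad\Lambda(r)=Eu(D/r),\qquad\sigma_r=\sigma(C(r)).$$

By (2), $\Lambda(r)\asymp C(r)$. Note also that $n^{-1/2}C(r)\le\sigma_r$.

**Lemma 4 (Effect of a wrong row)** *Let $t=\|\theta-\theta_0\|$. The following hold uniformly in $\theta$ and $r>0$.*

*(i) $\Lambda(\theta,r)\le\Lambda(r)+O(\sigma_r)$, $\ \Lambda(\theta_0,r)=\Lambda(r)+O(\sigma_r)$ and $\Psi(\theta_0,r)=O(\sigma_r)$.*

*(ii) If $t>0$, then $C(t)\lesssim(t/r)C(r)+\|\Psi(\theta,r)\|+O(\sigma_r)$.*

*(iii) If $t>0$ and (3) holds, then $C(r)\lesssim(r/t)C(t)+|\Lambda(r)-\Lambda(\theta,r)|+O(\sigma_r)$.*

**Proof** Write $c=c(\theta)$ and $V=(\theta_0-\theta)^T(Z^\circ-Z^{\circ\prime})$, so that $R-R'=cD+V$. We have $V=\sum_{k\ge2}\beta_k(S_k-S_k')$ with $\tau:=\max_k|\beta_k|\asymp t$. The terms are independent and symmetric, so

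$$P(|V|\ge\tau/L)\ge1/(2L),\qquad EV^2\lesssim t^2. \tag{7}$$

The function $u$ is the characteristic function of the density $f(s)=(1-\cos s)/(\pi s^2)$. Therefore

$$\Lambda(\theta,r)=r\int|\varphi_1(cs)|^2\prod_{k\ge2}|\varphi_k(\beta_ks)|^2f(rs)\,ds\le\Lambda(r/c), \tag{8}$$

with equality at $\theta_0$. Moreover $|u(cx)-u(x)|\le2|c-1|1\{|x|\le2\}$, so $\Lambda(r/c)=\Lambda(r)+O(\sigma_r)$. This proves the first two claims of (i).

Next, $E[|D|1\{|cD+V|\le r\}]\lesssim C(r)$. For $r\le1$, use $|D|\lesssim1+|V|$ on the event, condition on $V$ and apply (2). For $r>1$, use $C(r)\gtrsim1$. Hence

$$\Psi(\theta,r)=E\Big[v\Big(\frac{cD+V}r\Big)(Z^\circ-Z^{\circ\prime})\Big]+O(\sigma_r). \tag{9}$$

At $\theta_0$ this expectation vanishes by independence, which completes (i).

For (ii), let $g(x)=Ev((cD+x)/r)$, an odd function. The function $v$ is the sign function minus the identity clipped to $[-1,1]$. By the symmetry of $D$, for $x>0$,

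$$g(x)\ge P(|cD|<x)-\frac1r\int_0^xP(|cD+y|<r)\,dy.$$

The integrand is $\lesssim C(r)$ by (2). Using (7) and (2), we obtain

$$tC(t)\lesssim|E[Vg(V)]|+t^2C(r)/r.$$

Now $E[Vg(V)]$ is the inner product of $\theta_0-\theta$ with the expectation in (9). Dividing by $t$ gives (ii).

For (iii), the product in (8) is at most $1-1/L$ when $|s|\ge1/\tau$. For $|s|<1/\tau$ we have $f(rs)\le f(0)\le2f(\tau s)$. Consequently

$$\Lambda(\theta,r)\le(1-1/L)\Lambda(r/c)+2(r/\tau)\Lambda(\tau/c).$$

Since $\Lambda(r/c)=\Lambda(r)+O(\sigma_r)$ and $\Lambda(\tau/c)\asymp C(t)$, (iii) follows. ■

**Theorem 5 (Sufficient sample size)** *There is $K_0=K_0(m,L)$, and for each $\delta>0$ there is $M=M(m,L,\delta)$, with the following property. Let $C$ be any correlation integral, $K\ge K_0$, $i\in\{0,1\}$ and $0\le\varepsilon<1$. If $n\ge2$ and*

$$n\ge M\,N_i(\varepsilon)\log n,$$

*then PAIRICA satisfies $P(\mathrm{err}(\hat W)>\varepsilon)\le\delta$ for all $P\in\mathcal P_i(C,L)$. Moreover, $\mathrm{err}(\hat W)=O_p(n^{-1/2})$ uniformly over $\mathcal P(L)$.*

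**Proof** Since $N_i\ge1$, a large $M$ forces $n$ to be large. By Lemma 11 in Appendix B, with conditional probability at least $1-1/n$,

$$|\hat\Lambda(\theta,r)-\Lambda(\theta,r)|+\|\hat\Psi(\theta,r)-\Psi(\theta,r)\|\lesssim\sigma_r\quad\text{for all }\theta,r. \tag{10}$$

We work on this event. Lemma 4(i) gives $\hat\Lambda^*(r)=\Lambda(r)+O(\sigma_r)$. Observe that

$$\frac{\sigma_r}{C(r)+\ell^{-2}}=(1+\ell^2C(r))^{-1/4}.$$

If $\ell^2C(r)$ is large, $\hat\Lambda^*(r)$ is therefore of the same order as $C(r)$. Otherwise both are $O(\ell^{-2})$. In either case $\sigma(\hat\Lambda^*(r))/\sigma_r$ is bounded above and away from zero.

By Lemma 4(i) again, $\Gamma(\theta_0)=O(1)$, and so $\Gamma(\hat\theta)=O(1)$. In particular $\|\hat\theta-\theta_0\|=O(n^{-1/2})$. By (6), there is $M_1=M_1(m,L)$ such that

$$\mathrm{err}(\hat W)\le e:=M_1\|\hat\theta-\theta_0\|\le1.$$

This proves the last assertion.

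Suppose now that $\mathrm{err}(\hat W)>\varepsilon$, so that $\varepsilon<e\le1$. From $\Gamma(\hat\theta)=O(1)$ and (10), both $\|\Psi(\hat\theta,r)\|$ and $|\Lambda(r)-\Lambda(\hat\theta,r)|$ are $O(\sigma_r)$. Lemma 4 and (2) then give a constant $K_0=K_0(m,L)\ge6$ such that, for all $r>0$,

$$C(e)\le\tfrac12K_0\,\frac er\,C(r)+O(\sigma_r), \tag{11}$$

and, if (3) holds,

$$C(r)\le\tfrac12K_0\,\frac re\,C(e)+O(\sigma_r). \tag{12}$$

Take $r=b$ in (11). By (4), the first term on the right is at most $C(e)/2$. Hence $(e/b)C(b)\le C(e)=O(\sigma_b)$. If $\ell^2C(b)\ge1$, this reads

$$(e/b)C(b)=O(\ell^{-1/2}C(b)^{3/4}),$$

that is, $\ell=O(n_0(e))$. If $\ell^2C(b)<1$, then $\ell\le n_0(e)$ directly.

If (3) holds and $a>0$, take $r=a$ in (12). By (4), the first term on the right is at most $C(a)/2$. Hence $C(a)=O(\sigma_a)$, which gives $\ell=O(C(a)^{-1/2})$.

We have shown that $\ell=O(n_i(e))=O(N_i(\varepsilon))$. Since $\ell\asymp n/\log n$, this is impossible when $M$ is large. ■

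**Remark 1:** (i) The case $\varepsilon=0$ is exact separation. (ii) The estimator never estimates the source law. Inequality (12) becomes effective when a block contains a large constant number of pairs at distance $a$, even if almost all of the support at that resolution is unobserved.

## 3. Lower bounds

All our lower bounds use the submodel

$$X=(S+\theta S_2,\,S_2,\cdots,S_m)^T,\qquad0\le\theta\le1/2. \tag{13}$$

Here $W_1=(1,-\theta,0,\cdots,0)/\sqrt{1+\theta^2}$ and $S_1=S/\sqrt{1+\theta^2}$. The law of $S$ may be drawn from a prior. Let $Q_\theta$ be the resulting law of the whole sample.

**Lemma 6 (Reduction to testing)** *Let $0<e\le1/(64m)$. Suppose that $Q_\theta$ is within total variation distance $1/4$ of $Q_0$ for $\theta=8je$, $j=0,\cdots,4m-1$. Then every estimator satisfies $P(\mathrm{err}>e)\ge1/2$ for one of these $\theta$ and some realization of the law of $S$.*

**Proof** The $4m$ rows $W_1$ are at least $4e$ apart, also after sign changes. An estimate has $m$ rows, so it has error at most $e$ for at most $m$ of these values of $\theta$. The average probability of success is thus at most $1/4$ when computed under $Q_0$, and at most $1/2$ when computed under the $Q_\theta$. ■

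Fix a random variable $U$ with a bounded density on $[-1,1]$ and finite Fisher information. Let $\nu_s$ be the law of $sU$, so that $\nu_0$ is a point mass. Then

$$H^2(\nu_s,\nu_s(\cdot-t))\lesssim\min(1,t^2/s^2). \tag{14}$$

By compactness, laws on a fixed bounded interval that satisfy Definition 1(ii) with a fixed constant are bounded away from the Gaussian laws. They therefore satisfy (iii) for large $L$.

**Theorem 7 (Necessary sample size)** *Given $K\ge6$ and $L_0$, there are $L$ and $M$, depending only on $m$, $K$ and $L_0$, with the following property. Let $C$ be the correlation integral of any law with second moment at most $L_0$. Let $i\in\{0,1\}$ and $0\le\varepsilon<1$. If*

$$n\le N_i(\varepsilon)/M,$$

*then every estimator satisfies $P(\mathrm{err}>\varepsilon)\ge1/2$ for some $P\in\mathcal P_i(C,L)$.*

**Proof** Choose $e\in(\varepsilon,1]$ with $n_i(e)\ge Mn/2$, and let $a,b$ be as in Definition 2. By (5), $e$ is as small as we wish when $M$ is large. By (4), $b\le K/J(e)\lesssim1$.

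Put $F(r)=\sup_{\lambda\ge1}C(\lambda r)/\lambda$. Then $C\le F\le6C$, $F$ is nondecreasing and $F(r)/r$ is nonincreasing. Lemma 12 in Appendix C provides widths $s_k\in[0,1]$, including the width 1, and weights $p_k=F(s_k)^{1/2}$. The functions $y_k(r)=p_k\min(1,r/s_k)^{1/2}$ satisfy

$$\tfrac12F(r)^{1/2}\le\max_ky_k(r)\le\sum_ky_k(r)\le5F(r)^{1/2},\qquad0<r\le1. \tag{15}$$

We add one component, with width $b$ and weight $C(b)^{1/2}$. Its function $y_*(r)=C(b)^{1/2}\min(1,r/b)^{1/2}$ is $\lesssim C(r)^{1/2}$ by (2).

*The case $i=1$.* Delete the components with widths in $(a,b)$. For such a width, $F(s_k)\lesssim C(b)$ and $F(s_k)/s_k\lesssim C(b)/b$, so $y_k\lesssim y_*$. Thus (15) still holds for the remaining components, with other constants.

Let the law of $S$ be the normalized sum of the remaining $p_k\nu_{s_k}$ and $C(b)^{1/2}\nu_b$. The normalizing constant is of order 1, and one component has both width and weight of order 1. By the last part of Lemma 12, the correlation integral of $S$ is $\asymp C$. Take $S_2,\cdots,S_m$ distributed as $U$. The models (13) then belong to $\mathcal P_1(C,L)$ for a suitable $L$.

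By (15), the components of width at most $a$ have total weight $\lesssim C(a)^{1/2}$, and

$$\sum_{s_k\ge b}p_k/s_k^2\le b^{-2}\sum_{s_k\ge b}y_k(b)\lesssim C(b)^{1/2}/b^2.$$

The convexity of $H^2$ and (14) give, for $\theta\le32me$,

$$H^2(Q_\theta,Q_0)\lesssim n\{C(a)^{1/2}+\theta^2C(b)^{1/2}/b^2\}\lesssim n/n_1(e)\le2/M.$$

Lemma 6 applies when $M$ is large.

*The case $i=0$.* Delete also the components of width at most $a$, and let $T$ have the normalized law that remains. For these components and $r\ge e$ we have $y_k(r)^2\lesssim C(e)\lesssim y_*(r)^2$. So the correlation integral of $T$ is $\asymp C(r)$ for $r\ge e$.

Next apply Lemma 12 to the function $r\mapsto F(er)/F(e)$. This gives a variable $T_0\in[-1,1]$, which we take independent of $T$, with correlation integral $\asymp C(er)/C(e)$ for $r\le1$. With $[x]$ denoting the nearest integer, put

$$S=e[T/e]+eT_0/4.$$

Since $|S-T|\le e$, the correlation integral of $S$ is $\asymp C(r)$ for $r\ge e/2$, by (2). For $r<e/2$ it equals

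$$P([T/e]=[T'/e])\,P(|T_0-T_0'|\le4r/e)\asymp C(e)\cdot\frac{C(r)}{C(e)}=C(r).$$

Let $S_2$ be uniform on $\{0,1\}$, and let any further sources be distributed as $U$. The models (13) belong to $\mathcal P_0(C,L)$ for a suitable $L$. When $\theta$ is a multiple of $e$, adding $\theta S_2$ to $S$ is the same as adding it to $T$. By data processing, for the values of $\theta$ in Lemma 6,

$$H^2(Q_\theta,Q_0)\lesssim n\theta^2C(b)^{1/2}/b^2\lesssim n/n_0(e)\le2/M.$$

Lemma 6 applies again. ■

**Remark 2:** (i) Theorem 5 supplies a $K$ for every $L$, and Theorem 7 supplies an $L$ for every $K$. This is the sense in which the two bounds agree, apart from the factor $\log n$. If $J$ varies slowly, $N_i$ may depend on $K$ by more than a constant factor. The orders in Table 1 do not depend on $K$. (ii) Theorem 7 concerns the worst law with a given correlation integral. Particular laws may be easier. For example, the order of $C$ does not reveal the edges of a uniform density.

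The hard law in Theorem 7 need not resemble the given law geometrically. The next bound perturbs the given law only by a bi-Lipschitz map.

**Theorem 8 (A bound for every source)** *Fix any laws for $T,S_2,\cdots,S_m$ with second moments at most $L$, and let $C$ be the correlation integral of $T$. There is $M=M(m,L)$ such that the following holds whenever $0<\varepsilon\le1$ and*

$$n\le C(\varepsilon)^{-1/2}/M.$$

*Every estimator satisfies $P(\mathrm{err}>\varepsilon)\ge1/2$ in some model (13) whose first source is $h(T)$, where $h$ is Lipschitz and $1/2\le h'\le2$ almost everywhere.*

**Proof** Since $\varepsilon\lesssim C(\varepsilon)\le M^{-2}$, we may assume that $\varepsilon\le1/(64m)$. Let $\zeta$ equal 1 on $[0,1]$, vanish outside $[-1/2,3/2]$, and be linear in between. Put $r_j=2^j\varepsilon/4$ and $w_j=2^{-j/4}r_j/64$ for $0\le j\le j_*$, where $j_*$ is the last index with $r_j\le1$. With independent copies $U_{jl}$ of $U$, define

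$$h_0(s)=s+\sum_{j\le j_*}\sum_{l\in\mathbb Z}w_jU_{jl}\,\zeta(s/r_j-l).$$

Then $|h_0'-1|\le\sum_j2w_j/r_j\le1/4$. We take $S=h_0(T)$ in (13), so that $h=h_0/\sqrt{1+\theta^2}$ has the required slopes.

Let $G_i$ be the distance from $T^{(i)}$ to the nearest other point of the sample of $T$. The event $\mathcal G$ that all $G_i$ exceed $\varepsilon$ has probability at least $1-n^2C(\varepsilon)\ge1-M^{-2}$. On $\mathcal G$, let $j(i)$ be the last $j\le j_*$ with $2r_j<G_i$, and let $l(i)=\lfloor T^{(i)}/r_{j(i)}\rfloor$. The function $\zeta(\cdot/r_{j(i)}-l(i))$ equals 1 at $T^{(i)}$ and vanishes at every other sample point.

Condition on the sample of $T$, on the other sources, and on all $U_{jl}$ except the $n$ selected ones. The first coordinates of the observations are then independent. The $i$th is a constant plus $w_{j(i)}U_{j(i)l(i)}+\theta S_2^{(i)}$. By (14), the conditional squared Hellinger distance between the parameters $\theta$ and 0 is

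$$\lesssim\theta^2\sum_i(S_2^{(i)})^2/w_{j(i)}^2.$$

If $j(i)=j<j_*$, then $G_i\le2^j\varepsilon$, an event of probability at most $6\cdot2^jnC(\varepsilon)$. Also $w_j^2\asymp2^{3j/2}\varepsilon^2$ and $w_{j_*}^2\asymp\varepsilon^{1/2}$. The expectation of the last display over $\mathcal G$ is therefore

$$\lesssim(\theta/\varepsilon)^2\Big\{n^2C(\varepsilon)\sum_j2^{-j/2}+n\varepsilon^{3/2}\Big\}\lesssim(\theta/\varepsilon)^2/M.$$

For $\theta\le32m\varepsilon$, the total variation distance between $Q_\theta$ and $Q_0$ is thus $\lesssim M^{-1/2}$. Lemma 6 completes the proof. ■

## 4. Fractal sources and large alphabets

A source has *correlation dimension* $d$ if $\log C(r)/\log r\to d$ as $r\to0$.

**Corollary 9 (Atoms and dimension)** *Consider a fixed identifiable model with finite variances.*

*(i) If $S_1$ has an atom, PAIRICA has $\mathrm{err}=0$ with probability tending to 1. If $S_1$ has no atom, then for no $n$ does any estimator have $\mathrm{err}=0$ with probability above $1/2$ in all the models of Theorem 8 with $T=S_1$.*

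*(ii) If $S_1$ has correlation dimension $d\in(0,1)$, PAIRICA satisfies $P(\mathrm{err}>n^{-\gamma})\to0$ for every $\gamma<2/d$. For $\gamma>2/d$ and large $n$, every estimator satisfies $P(\mathrm{err}>n^{-\gamma})\ge1/2$ in one of the models of Theorem 8 with $T=S_1$.*

**Proof** If there is an atom, then $N_0(0)\le K^2/C(0)^2<\infty$ by (5), and Theorem 5 applies. If there is none, then $C(\varepsilon)\to0$, and Theorem 8 applies with some $\varepsilon>0$.

In (ii), $J(r)=r^{d-1+o(1)}$, so (4) gives $b=e^{1+o(1)}$. Hence $n_0(e)=e^{-d/2+o(1)}$ and $N_0(\varepsilon)=\varepsilon^{-d/2+o(1)}$. Also $C(\varepsilon)^{-1/2}=\varepsilon^{-d/2+o(1)}$. Apply Theorems 5 and 8. ■

For the Cantor law the exponent is $2\log3/\log2\approx3.17$, whatever the other sources are.

**Remark 3:** Ignorance of the source can be far more costly here than in the regular theory. Suppose that the support $E$ of $S_1$ is known and is covered by $O(r^{-d})$ intervals of length $r$, where $d<1$. Suppose also that the other sources are bounded and have bounded densities. Cover the unit rows at a fixed positive distance from $\pm W_1$ by $O(r^{1-m})$ balls of radius $r$. The probability that some row in a given ball maps all $n$ observations into $E$ is $O(r^{n(1-d)})$. Letting $r\to0$ shows that any $n>(m-1)/(1-d)$ observations determine $\pm W_1$ almost surely.

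We next assume only that the support is small, with no regularity across scales. Cramér's condition then changes the exponent.

**Corollary 10 (Small supports)** *Let $L$ be large and $0<d<1$. Consider the following subclasses of $\mathcal P(L)$, with the indicated accuracy $\varepsilon$ and number $N$.*

*(i) For every $r\le1$, the support of $S_1$ is covered by $Lr^{-d}$ intervals of length $r$. Here $0<\varepsilon<1$ and $N=\varepsilon^{-2d}$. If (3) is also imposed, $N=\varepsilon^{-2d/(4-3d)}$.*

*(ii) $S_1$ takes at most $q$ values. Here $\varepsilon=0$ and $N=q^2$. If (3) is also imposed, $N=\sqrt q$.*

*For each $\delta>0$ there is $M=M(m,L,d,\delta)$ such that, in each of the four cases, PAIRICA satisfies $P(\mathrm{err}>\varepsilon)\le\delta$ throughout the class if $n\ge2$ and $n\ge MN\log n$. If $n\le N/M$, every estimator satisfies $P(\mathrm{err}>\varepsilon)\ge1/2$ somewhere in the class.*

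**Proof** *Upper bounds.* We apply Theorem 5 with the correlation integral of $S_1$ itself. In (ii), $C\ge1/q$, so $N_0(0)\lesssim q^2$ by (5), and $N_1(0)\le\sqrt q$.

In (i), $C(r)\gtrsim r^d$ for $r\le1$, so (5) gives $N_0(\varepsilon)\lesssim\varepsilon^{-2d}$. Moreover $a>0$, and $KaJ(e)=C(a)\gtrsim a^d$. It follows that $a\gtrsim J(e)^{-1/(1-d)}$ and $C(a)\gtrsim J(e)^{-d/(1-d)}$. Therefore

$$n_1(e)\lesssim\min\{(eJ(e))^{-2},\,J(e)^{d/(2-2d)}\}\le e^{-2d/(4-3d)}.$$

For the last step, the first term decreases in $J(e)$, the second increases, and they agree at $J(e)=e^{-4(1-d)/(4-3d)}$.

*Lower bounds under (3).* Take $S_2,\cdots,S_m$ distributed as $U$. For an even integer $q$ and $0<w\le1$, draw $q/2$ independent letters from the law of $wU$ and $q/2$ from the law of $wU+3$. Let $S$ be uniform on these letters.

The sample repeats a letter with probability at most $n^2/q$. Outside that event, it can be coupled to an i.i.d. sample of $wU+\xi$, where $\xi$ is uniform on $\{0,3\}$ and independent of $U$. By (14), the total variation distance between $Q_\theta$ and $Q_0$ is at most $2n^2/q$ plus a constant times $\sqrt n\,\theta/w$.

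For (ii), take $w=1$, round $q$ down to an even integer, and apply Lemma 6 with a very small $e$. For (i), take $q=40n^2$ and $w=q^{1-1/d}$. The covering number of the support is then

$$\lesssim1+\min(q,w/r)\le1+q^{1-d}(w/r)^d=1+r^{-d}.$$

Lemma 6 applies with $e=\varepsilon$, because $\sqrt n\,\varepsilon/w\asymp\varepsilon n^{(4-3d)/(2d)}$ is small when $n\le N/M$.

*Lower bounds without (3).* Let $S_2$ be uniform on $\{0,1\}$ and put $S=e[wU/e]+\xi$. As in the proof of Theorem 7, $H^2(Q_\theta,Q_0)\lesssim ne^2/w^2$ for the values of $\theta$ in Lemma 6.

For (ii), take $w=1$ and $e=8/q$. Then $S$ has at most $q$ values, and $ne^2/w^2=64n/q^2$. For (i), take $e=\varepsilon$ and $w=\varepsilon^{1-d}$. The covering number is then $\lesssim1+w/\max(r,e)\lesssim r^{-d}$, and $ne^2/w^2=n\varepsilon^{2d}$. Lemma 6 applies in both cases. ■

## 5. Conclusion

For square noiseless ICA in fixed dimension with finite variances, the correlation integral of a source determines the worst-case sample size for extracting it, up to a logarithm and the constants discussed in Remark 2. One estimator attains this sample size for continuous, singular and discrete laws, and remains $\sqrt n$-consistent throughout. The laws of the other sources can matter: a binary source can hide fine structure that is detectable under Cramér's condition.

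We have not determined the exact logarithmic factor, or the rates for interfering sources that lie between the lattice case and Cramér's condition. PAIRICA requires a global search, and we have not studied its computational cost or numerical performance.

## Appendix A

**Proof of Lemma 3.** The argument follows Chen & Bickel (n.d.), with the law allowed to vary.

For fixed $t$, the functions $x\mapsto e^{it^TVx}$ are bounded and Lipschitz in $V$ with constant $\|t\|\|x\|$. The maximal inequality for Lipschitz parametric classes (van der Vaart & Wellner 1996, Sections 2.7.4 and 2.14) gives

$$E\sup_V|\Phi(V,P_n)(t)-\Phi(V,P)(t)|^2\lesssim(1+\|t\|^2)/n.$$

Since $\Phi(W,P)=0$, it follows that $\|\Phi(\tilde W,P)\|_{L^2(G)}=O_p(n^{-1/2})$ uniformly. It remains to show that

$$\|\Phi(V,P)\|_{L^2(G)}\gtrsim\mathrm{dist}(V,W), \tag{16}$$

where the distance is minimized over the order and signs of the rows.

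Suppose that the ratio of the two sides tends to zero along a sequence $(V^j,P^j)$. Pass to a subsequence along which $V^j\to V$, $W^j\to W$ and the source laws converge weakly. The limit $P$ belongs to $\mathcal P(L)$, and $\Phi(V,P)=0$. The coordinates of $VX$ are thus independent and nondegenerate, so $V$ is nonsingular. By identifiability we may relabel the rows so that $V=W$.

Write $V^j(W^j)^{-1}=(I+E^j)D^j$, where $D^j\to I$ is diagonal and $E^j\to0$ has zero diagonal. All rows have unit length, so $|D^j-I|\lesssim|E^j|$ and $\mathrm{dist}(V^j,W^j)\lesssim|E^j|$. Absorb $D^j$ into the sources. We may assume that $E^j/|E^j|\to E\ne0$.

On a fixed neighborhood of the origin, the functions $\chi_k=\log\varphi_k$ are defined and have uniformly bounded second derivatives. There, with the functions belonging to $P^j$,

$$\Phi(V^j,P^j)(t)=\prod_k\varphi_k(t_k)\sum_{k\ne l}E^j_{kl}\,t_k\{\chi_l'(t_l)-\chi_l'(0)\}+O(|E^j|^2).$$

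The second moment bound makes $\varphi_k$ and $\chi_k'$ converge locally uniformly. Dividing by $|E^j|$, we find that the limit law satisfies

$$\sum_{k\ne l}E_{kl}\,t_k\{\chi_l'(t_l)-\chi_l'(0)\}=0$$

near the origin. Differentiation in $t_k$ and $t_l$ gives $E_{kl}\chi_l''(t_l)+E_{lk}\chi_k''(t_k)=0$.

Choose $k,l$ with $E_{kl}\ne0$. Then $\chi_l''$ is constant near zero, so $S_l$ is Gaussian. This constant is $-\mathrm{var}(S_l)\ne0$, so $E_{lk}\ne0$ and $S_k$ is Gaussian as well. This contradicts Definition 1(iii) and proves (16). ■

## Appendix B

**Lemma 11** *If $c_m$ is large enough, depending only on $m$, then (10) holds with conditional probability at least $1-1/n$.*

**Proof** Fix $\theta$ and $r$. Let $g_{12}$ be one of the $m$ scalar kernels in step 3, evaluated at observations 1 and 2. These kernels are symmetric. For $r\le1$, (6) gives

$$|g_{12}|\lesssim(1+\|Z^{\circ(1)}-Z^{\circ(2)}\|)\,1\{|R^{(1)}-R^{(2)}|\le r\}.$$

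Condition on the variables $Z^{\circ(i)}$. By (2), the event $|R^{(1)}-R^{(2)}|\le r$ has probability $\lesssim C(r)$. Its intersection with $|R^{(1)}-R^{(3)}|\le r$ has probability $\lesssim C(r)^{3/2}$. Hence

$$Eg_{12}^2\lesssim C(r),\qquad E|g_{12}g_{13}|\lesssim C(r)^{3/2}.$$

For $r>1$ these bounds follow from the second moment bound and $C(r)\gtrsim1$. The variance of a block average is therefore

$$\lesssim C(r)^{3/2}/\ell+C(r)/\ell^2\lesssim\sigma_r^2.$$

By Chebyshev's inequality, a block average is more than three standard deviations from its mean with probability at most $1/9$.

Now regard each block as a single observation. Consider the sets of blocks whose average exceeds $x$, indexed by $(\theta,r,x)$. For any $B$ given blocks, the conditions $R^{(i)}(\theta)-R^{(j)}(\theta)\in\{0,r,-r\}$ define at most $3n^2$ hyperplanes in the space of $(\theta,r)$. On each face of their arrangement, $r$ times a block average is affine in $(\theta,r)$. Comparison with $rx$ adds $B$ hyperplanes in the space of $(\theta,r,rx)$. So these sets pick out at most $n^{c}$ subsets of the blocks, where $c$ depends only on $m$.

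By the Vapnik–Chervonenkis inequality (Devroye, Györfi & Lugosi 1996, Theorem 12.5), the frequencies of all these sets are within $1/4$ of their probabilities, except with probability at most $8n^ce^{-B/512}$. The same holds for the sets on which the average is below $x$, and for each of the $m$ kernels. For large $c_m$ the total exceptional probability is at most $1/n$. Since $1/9+1/4<1/2$, every median is then within three standard deviations of its mean. ■

## Appendix C

The selection of widths below is the usual discretization of a quasi-concave function (Brudnyi & Krugljak 1991). We interpret $\min(1,r/0)$ as 1.

**Lemma 12** *Let $F:(0,1]\to(0,1]$ be nondecreasing, with $F(r)/r$ nonincreasing, and put $F(0)=F(0+)$. There is an at most countable family of widths $s_k\in[0,1]$, containing 0 and 1, for which (15) holds with $p_k=F(s_k)^{1/2}$.*

*Moreover, take any widths and weights with $\sum p_k\asymp1$. The correlation integral $\tilde C$ of the normalized measure $\sum p_k\nu_{s_k}$ satisfies*

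$$\max_ky_k(r)\lesssim\tilde C(r)^{1/2}\lesssim\sum_ky_k(r).$$

**Proof** The two monotonicity conditions make $F$ continuous. Put $s_0=1$. Given $s_k$, let $s_{k+1}$ be the largest $s>0$ with

$$F(s)\le F(s_k)/4\qquad\text{and}\qquad F(s)/s\ge4F(s_k)/s_k, \tag{17}$$

and stop if there is none. Note that $s_{k+1}\le s_k/16$. Finally add the width 0.

By (17), the sums of $y_k(r)$ over $0<s_k\le r$ and over $s_k>r$ are bounded by geometric series. Each is at most $2F(r)^{1/2}$. The width 0 contributes at most $F(r)^{1/2}$. This proves the upper bound in (15).

For the lower bound, let $s_k$ be the smallest width with $s_k\ge r$. If $F(r)/r\le4F(s_k)/s_k$, then $y_k(r)^2\ge F(r)/4$. Otherwise the second condition in (17) holds on all of $(0,r]$. If $s_{k+1}$ exists, continuity then gives $F(s_{k+1})=F(s_k)/4\ge F(r)/4$. If it does not exist, then $F(0)\ge F(s_k)/4\ge F(r)/4$. In both cases some component has $y(r)^2\ge F(r)/4$.

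For the last assertion, consider

$$\|\nu\|_r=\Big\{\iint u\big((x-y)/r\big)\,d\nu(x)\,d\nu(y)\Big\}^{1/2}.$$

This is a seminorm because $u$ is positive definite. It is increasing on positive measures because $u\ge0$. We have $\|\nu_s\|_r^2\asymp\min(1,r/s)$. For a probability measure, $\|\nu\|_r^2$ has the same order as its correlation integral, by (2). Monotonicity and the triangle inequality give the two bounds. ■

## References

Behr, M., Holmes, C. & Munk, A. (2018). Multiscale blind source separation, *Ann. Statist.* **46**(2): 711–744.

Brudnyi, Yu. & Krugljak, N. (1991). *Interpolation Functors and Interpolation Spaces*, Vol. I, North-Holland, Amsterdam.

Castillo, I. & Cator, E. (2011). Semiparametric shift estimation based on the cumulated periodogram for non-regular functions, *Electron. J. Statist.* **5**: 102–126.

Chen, A. & Bickel, P. (n.d.). Efficient independent component analysis (I), *Technical report*, Department of Statistics, University of California, Berkeley.

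Chen, A. & Bickel, P. (2005). Consistent independent component analysis and prewhitening, *IEEE Trans. Signal Processing* **53**(10): 3625–3632.

Chen, A. & Bickel, P. (2006). Efficient independent component analysis, *Ann. Statist.* **34**(6): 2825–2855.

Comon, P. (1994). Independent component analysis, a new concept?, *Signal Processing* **36**(3): 287–314.

Compton, S. & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.

Compton, S. & Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension, arXiv:2004.11734.

Devroye, L., Györfi, L. & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*, Springer, New York.

Eriksson, J. & Koivunen, V. (2003). Characteristic-function-based independent component analysis, *Signal Processing* **83**: 2195–2208.

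Gamboa, F. & Gassiat, E. (1997). Source separation when the input sources are discrete or have constant modulus, *IEEE Trans. Signal Processing* **45**(12): 3062–3072.

Grassberger, P. & Procaccia, I. (1983). Characterization of strange attractors, *Phys. Rev. Lett.* **50**: 346–349.

Gupta, S., Lee, J. & Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate, *Conference on Learning Theory*; arXiv:2306.16573.

Hild, K., Erdogmus, D. & Principe, J. (2001). Blind source separation using Renyi's mutual information, *IEEE Signal Processing Letters* **8**(6): 174–176.

Hodges, J. & Lehmann, E. (1963). Estimates of location based on rank tests, *Ann. Math. Statist.* **34**: 598–611.

Kagan, A., Linnik, Y. & Rao, C. (1973). *Characterization Problems in Mathematical Statistics*, Wiley, New York.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data, *IEEE Trans. Inform. Theory* **54**(10): 4750–4755.

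Spielman, D., Wang, H. & Wright, J. (2012). Exact recovery of sparsely-used dictionaries, *Conference on Learning Theory*.

Starck, V. (2025). Estimation of independent component analysis systems, arXiv:2511.04273.

van der Vaart, A. & Wellner, J. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Wang, Q. & Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.
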